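# Sharp Local Minima in Over-complete ℓ₁ Dictionary Learning: Uniqueness Holds Exactly Above Margin One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recognize the generating dictionary among the local minima of the $\ell_1$ objective. For complete dictionaries and noiseless signals, Wang, Wu and Yu (2020) proved that no other dictionary can be a sharp local minimum, and they left the over-complete and noisy cases open. First, we show that their statement is false for over-complete dictionaries. Incoherent tight frames with sparse Gaussian coefficients can have spurious sharp local minima, and these can be sharper than the reference dictionary by an unbounded factor. Secondly, we find the exact condition that restores uniqueness. Define the *margin* of a signal as the $\ell_1$-sharpness of its basis pursuit problem. A sharp local minimum with at least the true number of atoms, under which the signals have margin greater than $1/3$, is the reference dictionary. The constant $1/3$ is optimal. This theorem needs no incoherence, no bound on sparsity or redundancy, and no independence of the coefficients. Thirdly, for margins above $1/2$ we prove finite-sample and noisy versions, with polynomially many samples and adversarial noise of inverse polynomial size.

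**Keywords:** dictionary learning, $\ell_1$-minimization, over-complete dictionaries, global identifiability, sharp local minimum, null space property

## 1. Introduction

Dictionary learning looks for a set of atoms in which each observed signal has a sparse expansion. Since the work of Olshausen and Field (1997), most applications have used over-complete dictionaries, which have more atoms than dimensions. The atoms are often read as scientific findings, for example as receptive fields or as the features of a neural network. The optimization is non-convex, and different runs return different atoms. One therefore needs a way to tell whether a given output is correct.

The standard model is $x=D^*\alpha$, where the reference dictionary $D^*\in\mathbb R^{d\times K}$ has unit columns and $\alpha$ is sparse. The $\ell_1$ formulation is

$$
\text{minimize }\sum_{l=1}^n\|b^{(l)}\|_1\quad\text{subject to}\quad x^{(l)}=Db^{(l)},\quad \|D_j\|_2=1. \tag{1}
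$$

*Local identifiability* asks whether $D^*$ is a local minimum. Gribonval and Schnass (2010) and Wu and Yu (2018) studied it for $K=d$. Geng et al. (2011) proved it for incoherent over-complete dictionaries with Gaussian coefficients, and Gribonval et al. (2015) treated a penalized objective with noise.

Several global results concern other formulations. Hu and Huang (2023) and Sun and Huang (2025) identify the global minimizers of criteria involving a matrix volume. Qu et al. (2019) analyze an $\ell_4$ landscape for tight frames. Garfinkle and Hillar (2019) prove uniqueness and stability among factorizations of a common sparsity level, from a combinatorial number of samples. Dorrell (2026) derives necessary conditions for local optimality in non-negative sparse coding. These results do not say which local minimum of (1) is the reference dictionary.

For $K=d$, Wang, Wu and Yu (2020) gave an answer. Call a local minimum *sharp* if the objective grows linearly around it. They proved that $D^*$ is the only possible sharp local minimum, even when it is not the global minimum. Their proof depends on the code $D^{-1}x$ being linear in $x$. When $K>d$ the code is only piecewise linear, and they listed this case and the noisy case as future work.

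We show that the nonlinearity changes the answer, and we determine exactly when it does. The deciding quantity is the sharpness of the inner problem that computes the code. We call it the margin. It lies in $[0,1]$ and equals $1$ for every complete dictionary.

- At margin $1/3$, spurious sharp local minima exist. They can be of order $d^{1/4}$ times sharper than $D^*$ (Theorem 2).
- Above margin $1/3$, the only possible sharp local minimum with $K$ or more atoms is $D^*$ (Theorem 3).
- An incoherent reference dictionary is itself sharp, with margin at least $4/5$ (Theorem 1).
- Above margin $1/2$, uniqueness extends to finite samples and to noise (Theorems 4 and 5).

We use several earlier ideas. The link between sharpness of basis pursuit and the null space property is known (Foucart and Rauhut, 2013; Roulet et al., 2020). The dimension count in Lemma 11 is the one used for pinned incidence systems by Sitharam et al. (2014). Lemma 12 is a population form of the dual certificate of Geng et al. (2011). Our main counter-example places Hadamard bases on the lines of a finite plane, as Wocjan and Beth (2005) did to construct mutually unbiased bases.

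Section 2 gives definitions and assumptions. Section 3 states the theorems. Section 4 interprets the margin as a perturbation test, and Section 5 concludes. Further examples and all proofs are in the appendices.

## 2. Preliminaries

Let $d\ge2$, and let $\mathbb B_m$ be the set of $d\times m$ matrices of rank $d$ with unit columns. The reference dictionary is $D^*\in\mathbb B_K$. A candidate $D\in\mathbb B_m$ may have a different number of atoms. We call $D$ *spurious* unless $m=K$ and $D$ equals $D^*$ up to the order and signs of its columns.

For an index set $T$, $D_T$ is the corresponding set of columns, and $h_T$ is the vector $h$ with its entries outside $T$ set to zero. Define

$$
\|x\|_D=\min\{\|b\|_1:Db=x\},\qquad \rho(D)=\max_{\|v\|_2=1}\|v\|_D .
$$

A minimizer $b$ is a *code* of $x$. We have $\|x\|_2\le\|x\|_D\le\rho(D)\|x\|_2$. Throughout, $x=D^*\alpha$ with $\mathbb E\|\alpha\|_1<\infty$, and $x^{(1)},\dots,x^{(n)}$ are i.i.d. copies of $x$. The population and empirical objectives are

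$$
L(D)=\mathbb E\|x\|_D,\qquad L_n(D)=\frac1n\sum_{l=1}^n\|x^{(l)}\|_D .
$$

**Definition (Sharp local minimum).** The sharpness of $D\in\mathbb B_m$ is

$$
\kappa(D)=\liminf_{D'\to D,\ D'\in\mathbb B_m}\frac{L(D')-L(D)}{\|D'-D\|_F}.
$$

We call $D$ a sharp local minimum if $\kappa(D)>0$. The empirical sharpness $\kappa_n$ is defined in the same way from $L_n$.

**Definition (Margin).** A vector $b\in\mathbb R^m$ has margin at least $\gamma$ under $D$ if

$$
\|b+h\|_1\ge\|b\|_1+\gamma\|h\|_1\qquad\text{for all }h\in\ker D. \tag{2}
$$

The margin $\gamma_D(x)$ of a signal is the largest $\gamma\in[0,1]$ for which a code of $x$ satisfies (2).

Both quantities depend only on $D$ and the signals. Neither refers to $D^*$.

### 2.1 Assumptions and models

**Assumption A.** For each fixed $a\in\mathbb R^K$, almost surely $\langle a,\alpha\rangle=0$ implies $a_i\alpha_i=0$ for all $i$.

**Assumption B.** For each $i$ and each $\varepsilon>0$, $\;\mathbb P\big(\sum_{j\ne i}|\alpha_j|<\varepsilon|\alpha_i|\big)>0$.

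Assumption A is Assumption II of Wang et al. (2020). It holds whenever the nonzero entries of $\alpha$ have a joint density given the support. Assumption B says that each atom dominates some of the signals, however rarely.

**Exact sparse model.** Here $\alpha=z_S$, where $z$ has a density on $\mathbb R^K$ and $S$ is an independent uniform subset of size $s$. The entries of $z$ may be dependent or non-negative. Assumption A always holds. Assumption B holds if the density is positive on an orthant. For standard Gaussian $z$ we obtain the **sparse Gaussian model** $SG(s)$.

**Bernoulli type model.** Here $S$ instead contains each $i$ independently with probability $p_i\in(0,1)$. Both assumptions always hold.

## 3. Main Theoretical Results

### 3.1 Local identifiability

We first check that the reference dictionary can have both properties we will ask for. Let

$$
\mu=\max_{i\ne j}|\langle D_i^*,D_j^*\rangle|,\qquad c_\alpha=\min_{\|a\|_2=1}\mathbb E|\langle a,\alpha\rangle| .
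$$

In every exact sparse model $c_\alpha>0$.

**Theorem 1 (Local identifiability).** *Consider an exact sparse model with $1\le s\le\frac1{10}\min\{1/\mu,K\}$. Then $\alpha$ has margin at least $1-2s\mu\ge4/5$ under $D^*$. If $D'\in\mathbb B_K$ and $\varepsilon=\|D'-D^*\|_F\le 1/(200\max\{s,\rho(D^*)\})$, then*

$$
L(D')-L(D^*)\ge \frac{c_\alpha}{10}\,\varepsilon-\varepsilon^2\,\mathbb E\|\alpha\|_\infty .
$$

*In particular $\kappa(D^*)\ge c_\alpha/10$. Also $\liminf_n\kappa_n(D^*)\ge c_\alpha/10$ almost surely.*

**Remarks:** The order of the sparsity is that of Geng et al. (2011). Here the coefficients need not be Gaussian, independent or symmetric.

### 3.2 Global identifiability

**Counter-example on uniqueness.** Let $r$ be a power of $2$, let $3\le q\le r$, and set $d=2r^2$ and $K=qr^2$. Write $\mathbb R^d$ as an orthogonal sum of planes, one for each point $p\in\mathbb F_r^2$. Put $u_a=(\cos\frac{a\pi}q,\sin\frac{a\pi}q)$ for $0\le a<q$. The candidate $D$ has the $K$ atoms $e_p\otimes u_a$.

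Choose $q$ parallel classes of lines in $\mathbb F_r^2$, also indexed by $a$. Restrict the additive characters $\mathbb F_r^2\to\{\pm1\}$ to a line and divide by $\sqrt r$. Up to sign this gives $r$ orthonormal vectors $\phi_i$ supported on that line. The reference $D^*$ has the atoms $\phi_i\otimes u_a$, where $\phi_i$ belongs to a line of class $a$.

The dictionary $D^*$ is a tight frame with $\mu\le 1/r=\sqrt{2/d}$. Every inner product between an atom of $D$ and an atom of $D^*$ has absolute value at most $r^{-1/2}$. So $D$ is spurious, and none of its atoms is close to a true one.

**Theorem 2 (Spurious sharp local minima).** *For these dictionaries and the model $SG(s)$:*

1. *$D$ is a sharp local minimum for every $2\le s\le K-qr$.*
2. *If $q=3$, every signal has margin at least $1/3$ under $D$.*
3. *If $q=3$, $r\ge32$ and $s=\lfloor r/10\rfloor$, then $\kappa(D)\ge c\,d^{1/4}\kappa(D^*)>0$ for an absolute constant $c>0$.*

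Thus choosing the sharpest local minimum can give the wrong answer. Any margin above $1/3$ removes the problem.

**Theorem 3 (Unique sharp local minimum).** *Suppose Assumption A holds. Let $m\ge K$, and let $D\in\mathbb B_m$ be a sharp local minimum of $L$. Suppose that either*

- *(a) $\gamma_D(x)>1/2$ almost surely, or*
- *(b) Assumption B holds and $\gamma_D(x)>1/3$ almost surely.*

*Then $m=K$, and $D=D^*$ up to sign-permutation. Moreover, under Assumption A every spurious $D\in\mathbb B_m$ with $m\ge K$ satisfies*

$$
\kappa(D)\le\rho(D)\,\mathbb E\big[\|x\|_D\,\mathbf 1(\gamma_D(x)\le1/2)\big]. \tag{3}
$$

**Remarks:**

(1) Both constants are optimal. Theorem 2 shows that (b) fails with "$\ge1/3$", even for sparse Gaussian coefficients. Proposition 7 shows that (a) fails with "$\ge1/2$".

(2) If $m=K=d$, all margins equal $1$, and we recover the uniqueness theorem of Wang et al. (2020).

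(3) The theorem also identifies the number of atoms. If $D^*$ meets its conditions, then $K$ is the largest size at which any dictionary does. The restriction $m\ge K$ is needed. For example, take $s=1$ and add to an orthonormal basis one atom with very small coefficients. The basis remains a sharp local minimum, with margin $1$.

(4) Inequality (3) covers models with occasional dense signals, such as Bernoulli type models. It says that a spurious dictionary owes all of its sharpness to signals of low margin.

The next theorem is the finite-sample counterpart of (3).

**Theorem 4 (Finite samples).** *Suppose the nonzero entries of $\alpha$ have a joint density given the support. With probability one, for all $n$, all $m\ge K$ and all spurious $D\in\mathbb B_m$,*

$$
\kappa_n(D)\le\rho(D)^2\,\max_{l\le n}\|x^{(l)}\|_2\cdot\frac{m(d-1)+\#\{l\le n:\gamma_D(x^{(l)})\le1/2\}}{n}.
$$

For bounded signals and bounded $m$ and $\rho(D)$, spurious dictionaries with margins above $1/2$ therefore have sharpness $O(1/n)$. Under Theorem 1, the sharpness of $D^*$ stays bounded away from zero.

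### 3.3 Noisy signals

Noise rounds off the corners of the objective and makes the exact codes dense. We therefore measure both properties up to a tolerance $\eta$. Let $\tilde x^{(1)},\dots,\tilde x^{(n)}$ be the observations, and put $\tilde L_n(D)=\frac1n\sum_l\|\tilde x^{(l)}\|_D$. The noise level is $\frac1n\sum_l\|\tilde x^{(l)}-x^{(l)}\|_2$. The noise may depend on the whole sample.

Say that $D\in\mathbb B_m$ is **$(R,\eta)$-stable** if $m\le R$, $\rho(D)\le R$, and the following hold.

- (S1) $\tilde L_n(D')\ge\tilde L_n(D)+\frac1R\|D'-D\|_F-\eta$ for all $D'\in\mathbb B_m$ with $\|D'-D\|_F\le\frac1R$.
- (S2) There are vectors $b^{(l)}$ of margin at least $\frac12+\frac1R$ under $D$ with $\frac1n\sum_l\|\tilde x^{(l)}-Db^{(l)}\|_2\le\eta$.

We also need a quantitative form of Assumption A.

**Assumption C.** $\|\alpha\|_\infty\le1$. Given $\alpha_i\ne0$ and the other coordinates, $\alpha_i$ has a density bounded by $B$.

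**Theorem 5 (Noisy case).** *There is an absolute constant $k_0$ with the following property. Suppose Assumption C holds, $R\ge\max\{2,B,K\}$, $0<\eta\le R^{-k_0}$ and $n\ge R^{k_0}\eta^{-3}$. With probability at least $1-e^{-1/\eta}$, both statements below hold for every choice of the noise.*

1. *If the noise level is at most $\eta$, every $(R,\eta)$-stable $D\in\mathbb B_m$ with $m\ge K$ has $m=K$. After a sign-permutation it satisfies $\|D-D^*\|_F\le R^{k_0}\eta^{1/4}$.*
2. *Suppose the hypotheses of Theorem 1 hold, $R\ge200\max\{K,\rho(D^*),1/c_\alpha\}$, and the noise level is at most $\eta/(8R)$. Then $D^*$ is $(R,\eta)$-stable.*

**Remarks:** Part 1 bounds the error of any stable dictionary, however it was computed. It assumes nothing about the coherence of $D^*$ or the sparsity of $\alpha$. We have not optimized $k_0$ or the exponent $1/4$.

## 4. Checking the margin

Wang et al. (2020) test sharpness by perturbing the objective and observing whether the solution moves. The margin has a similar description.

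**Proposition 6.** *Let $0\le\gamma\le1$, and let $b$ have support $T$.*

1. *The vector $b$ has margin at least $\gamma$ if and only if it minimizes $\sum_j\omega_j|b'_j|$ subject to $Db'=Db$ for every $\omega\in[1-\gamma,1+\gamma]^m$.*
2. *Let $\nu_j=\max\{h_j:Dh=0,\ \|h\|_1\le1\}$. Then $b$ has margin at least $1-2\sum_{j\in T}\nu_j$.*

At $\gamma=1/3$ the weights vary by a factor of $2$. So Theorem 3(b) says that a sharp local minimum is correct if its codes survive all re-weightings by some factor larger than $2$. By Theorem 2, a factor of exactly $2$ is not enough. Part 2 certifies a lower bound on the margin of every sample from $m$ linear programs.

## 5. Conclusions and future work

Sharpness alone does not identify an over-complete dictionary. Sharpness together with margin above $1/3$ does, and no smaller constant suffices. Above $1/2$ the conclusion withstands sampling error and noise.

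Our results recognize the reference dictionary but do not give an algorithm that finds it. We do not know whether $1/3$ can replace $1/2$ in Theorems 4 and 5 under Assumption B. We also do not know whether highly redundant random dictionaries have spurious sharp local minima.

## Appendix A: Additional Examples

**Proposition 7.** *For $d=3$ and $m=K=4$, there is a model satisfying Assumption A with a spurious sharp local minimum under which every signal has margin at least $1/2$.*

The next example shows that spurious sharp local minima are not confined to a null set of reference dictionaries. One extra atom is enough.

**Proposition 8.** *Let $K=2^k-1$ with $k\ge3$, and let $d=K-1$. Under $SG(2)$, every $D^*$ in some nonempty open subset of $\mathbb B_K$ admits a spurious sharp local minimum in $\mathbb B_K$.*

## Appendix B: Proofs

### B.1 Lemmas

A matrix $\Delta$ is *tangent* at $D$ if $\Delta_j\perp D_j$ for all $j$. Let $D(t)$ be $D+t\Delta$ with its columns normalized, so that $D(t)=D+t\Delta+O(t^2)$. The lemmas apply to any integrable law of $\alpha$, including the empirical law.

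**Lemma 9.** *If $D'$ has unit columns and $\varepsilon=\|D'-D\|_F\le1/(2\rho(D))$, then*

$$
\rho(D')\le2\rho(D),\qquad \big|\|x\|_{D'}-\|x\|_D\big|\le2\rho(D)^2\varepsilon\|x\|_2 .
$$

*Moreover, $\kappa(D)$ is the infimum of $\liminf_{t\downarrow0}(L(D(t))-L(D))/t$ over tangent $\Delta$ with $\|\Delta\|_F=1$.*

*Proof.* By duality, $1/\rho(D)=\min_{\|y\|_2=1}\|D^\top y\|_\infty$. This is $1$-Lipschitz in $D$, which gives the first bound. If $b$ is a code under $D$, then $x=D'b+(D-D')b$, so $\|x\|_{D'}\le(1+\rho(D')\varepsilon)\|x\|_D$. The same holds with $D$ and $D'$ exchanged, which gives the second bound.

Any sequence $D^k\to D$ has a subsequence with $D^k=D(t_k)+o(t_k)$ for some unit tangent $\Delta$, where $t_k=\|D^k-D\|_F$. The last claim follows because $L$ is locally Lipschitz. ∎

Define

$$
\psi(u\mid v)=\sum_j(|u_j|-|v_j|)_+=\tfrac12\big(\|v+u\|_1+\|v-u\|_1\big)-\|v\|_1 .
$$

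Let $b$ have support $T$ and margin at least $\gamma$. Averaging (2) over $\pm h$ gives the first inequality below, and scaling $h$ to zero gives the second:

$$
\psi(h\mid b)\ge\gamma\|h\|_1,\qquad \|h_{T^c}\|_1\ge\gamma\|h\|_1\qquad(h\in\ker D). \tag{4}
$$

In particular $D_T$ has independent columns if $\gamma>0$.

**Lemma 10 (The two thresholds).** *Let $Dc=Dc'$. Suppose $c$ is supported in the support $T$ of a vector of margin at least $\gamma$. Then $c=c'$ in each of these cases:*

- *(a) $\gamma>1/2$, and $c'$ is supported in the support $T'$ of a vector of margin greater than $1/2$;*
- *(b) $\gamma>1/3$, and $c'$ itself has margin at least $1/3$.*

*Proof.* Suppose $h=c-c'\ne0$. In case (a), $h$ is supported in $T\cup T'$. By (4), each of these sets carries less than half of $\|h\|_1$, which is impossible.

In case (b), $c'_{T^c}=-h_{T^c}$. So (2) and (4) give the contradiction

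$$
\tfrac13\|h\|_1\le\|c\|_1-\|c'\|_1\le\|h_T\|_1-\|h_{T^c}\|_1\le(1-2\gamma)\|h\|_1<\tfrac13\|h\|_1 .\qquad ∎
$$

**Lemma 11 (Upper bound on sharpness).** *Let $m\ge K$, and let $D\in\mathbb B_m$ be spurious. Let $G$ be a measurable set of coefficient vectors, and let $I$ be the union of their supports. Suppose there are vectors $c_i$, $i\in I$, with $Dc_i=D_i^*$ and the following property. For each $\alpha\in G$, the signal $D^*\alpha$ has a code of positive margin whose support contains $\operatorname{supp}c_i$ for all $i\in\operatorname{supp}\alpha$. Then*

$$
\kappa(D)\le\rho(D)\,\mathbb E\big[\|x\|_D\,\mathbf 1(\alpha\notin G)\big].
$$

*Proof.* Let $T_i=\operatorname{supp}c_i$. Each $D_{T_i}$ has independent columns. We claim that some nonzero tangent $\Delta$ satisfies

$$
\Delta c_i\in\operatorname{span}D_{T_i}\qquad\text{for all }i\in I. \tag{5}
$$

The tangent space has dimension $m(d-1)$. Condition (5) consists of $\sum_{i\in I}(d-|T_i|)\le K(d-1)$ linear equations. If zero is the only solution, then $m=|I|=K$ and every $T_i$ is a singleton. These singletons cover all $m$ indices, since an uncovered column of $\Delta$ would be unconstrained. Then $D$ is a sign-permutation of $D^*$, a contradiction. This proves the claim.

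Normalize $\|\Delta\|_F=1$. Let $b$ be a code of $x$ with support $T$, and let $h$ solve $Dh=\Delta b$. Then $D(\pm t)(b\mp th)=x+O(t^2)$, so

$$
\|x\|_{D(t)}+\|x\|_{D(-t)}-2\|x\|_D\le2\psi(th\mid b)+O(t^2).
$$

For small $t>0$, the right side is $2t\|h_{T^c}\|_1+O(t^2)$.

If $\alpha\in G$, then $b=\sum_i\alpha_ic_i$, because both sides represent $x$ and are supported in $T$. By (5) we can choose $h$ supported in $T$. If $\alpha\notin G$, choose $h$ to be a code of $\Delta b$, so that $\|h\|_1\le\rho(D)\|x\|_D$. Divide by $2t$ and apply the reverse Fatou lemma, with the domination given by Lemma 9. ∎

**Lemma 12 (Lower bound on sharpness).** *Suppose that almost surely $x=Db$, where $b$ has support $T$, $D_T$ has independent columns, and the set*

$$
Y(x)=\{y: D_T^\top y=\operatorname{sign}b_T,\ \|D_{T^c}^\top y\|_\infty<1\}
$$

*is nonempty. Then $b$ is a code, and*

$$
\kappa(D)\ge\inf_{\Delta}\ \mathbb E\sup_{y\in Y(x)}\big(-\langle y,\Delta b\rangle\big), \tag{6}
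$$

*where $\Delta$ ranges over unit tangent matrices. The right side is positive under the following two conditions.*

- *Balance: there is a measurable $y_0\in Y(x)$ such that $\mathbb E[b_jy_0]$ is a multiple of $D_j$ for all $j$.*
- *Rigidity: no nonzero tangent $\Delta$ satisfies $\Delta b\in\operatorname{span}D_T$ almost surely.*

*Proof.* Weak duality shows that $b$ is a code. Given $y\in Y(x)$, there is $y_t=y+O(t)$ with $D(t)_T^\top y_t=\operatorname{sign}b_T$. For small $t$ we have $\|D(t)^\top y_t\|_\infty\le1$. Hence

$$
\|x\|_{D(t)}\ge\langle y_t,Db\rangle=\|b\|_1-t\langle y,\Delta b\rangle+O(t^2).
$$

Fatou's lemma and Lemma 9 give (6).

Under balance, the expectation in (6) equals $\mathbb E\sup_y\langle y_0-y,\Delta b\rangle$. The integrand is non-negative, and it is positive when $\Delta b\notin\operatorname{span}D_T$. The expectation is continuous in $\Delta$, because $\|y\|_2\le\rho(D)$ on $Y(x)$. Rigidity and compactness finish the proof. ∎

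### B.2 Proof of Theorem 1

For any $h\in\mathbb R^K$ and any $j$,

$$
|h_j|\le|\langle D_j^*,D^*h\rangle|+\mu\|h\|_1,\qquad \|\alpha+h\|_1-\|\alpha\|_1\ge\|h\|_1-2\|h_S\|_1. \tag{7}
$$

Taking $h\in\ker D^*$ gives the margin bound. In particular $\|x\|_{D^*}=\|\alpha\|_1$.

Let $\Delta=D'-D^*$, and let $\alpha+h$ be a code of $x$ under $D'$. Then $D^*h=-\Delta\alpha-\Delta h$, so

$$
\|\Delta\alpha\|_{D^*}\le(1+\rho(D^*)\varepsilon)\|h\|_1\le1.005\|h\|_1 .
$$

Since $\langle D_j^*,\Delta_j\rangle=-\|\Delta_j\|_2^2/2$, the first inequality in (7) gives

$$
\|h_S\|_1\le Q+\tfrac12\varepsilon^2\|\alpha\|_\infty+s(\mu+\varepsilon)\|h\|_1,\qquad Q=\sum_{j\in S}|\langle D_j^*,\Delta z_{S\setminus j}\rangle| .
$$

As $1-2s(\mu+\varepsilon)\ge0.79$, we obtain

$$
\|x\|_{D'}-\|x\|_{D^*}\ge0.786\,\|\Delta\alpha\|_{D^*}-2Q-\varepsilon^2\|\alpha\|_\infty. \tag{8}
$$

We now bound $\mathbb EQ$ for an arbitrary matrix $\Delta$. Put $A=\mathbb E\|\Delta\alpha\|_{D^*}$. If $s=1$ then $Q=0$, so let $s\ge2$. Let $U$ be a uniform subset of size $s-1$, independent of $z$. Every $v$ satisfies

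$$
\sum_{j\notin U}|\langle D_j^*,v\rangle|\le\big(1+(K-s+1)\mu\big)\|v\|_{D^*},
$$

as one checks on the atoms. Therefore

$$
\mathbb EQ=\frac{s}{K-s+1}\,\mathbb E\sum_{j\notin U}|\langle D_j^*,\Delta z_U\rangle|\le\Big(\frac19+\frac1{10}\Big)\mathbb E\|\Delta z_U\|_{D^*}.
$$

Next, $(K-s)z_U=\sum_{j\notin U}z_{U\cup j}-z$, and $z=\frac Ks\mathbb E[z_S\mid z]$. By convexity,

$$
\mathbb E\|\Delta z_U\|_{D^*}\le\frac{K-s+1+K/s}{K-s}\,A\le\frac{29}{18}A,
$$

where we used $2\le s\le K/10$. Thus $2\mathbb EQ\le0.681A$.

Jensen's inequality, applied to the rows of $\Delta$, gives $A\ge\mathbb E\|\Delta\alpha\|_2\ge c_\alpha\|\Delta\|_F$. Taking expectations in (8) proves the growth bound.

The first two terms on the right of (8) are positively homogeneous in $\Delta$, and Lipschitz with an integrable constant. The uniform law of large numbers on $\{\|\Delta\|_F=1\}$ gives the claim about $\kappa_n$. ∎

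### B.3 Proof of Theorem 2

Write $\ell(p,a)$ for the line of class $a$ through $p$. We have $D^*=DH$, where $H$ is orthogonal with one Hadamard block for each line. Put $w=H\alpha$. The component of $x$ in plane $p$ is $x_p=\sum_aw_{p,a}u_a$.

Basis pursuit under $D$ separates over the planes. The block $b_p$ of the code expresses $x_p$ through at most two adjacent vertices of the regular polygon $\{\pm u_a\}$. It is an odd continuous function of $x_p$.

We use two symmetries.

- Multiplication by a character $\chi$ permutes the vectors $\phi_i$ of each line, up to sign. So $(w_p)_p$ and $(\chi(p)w_p)_p$ have the same law, also given the number of active atoms on each line. Characters separate points. Hence **odd functions of $w_p$ and of $w_o$ are uncorrelated when $p\ne o$**.
- Given $S$, the entries of $w_p$ are independent centered Gaussians, and their variances are exchangeable. So the law of $x_p$ is invariant under reflection in each axis $\mathbb Ru_a$.

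**Part 1.** Define $y_0\in Y(x)$ plane by plane, together with a projection $\Pi_p$.

| Position of $x_p$ | Block $p$ of $y_0$ | $\Pi_p$ |
|---|---|---|
| $x_p=0$ | $0$ | identity |
| on the ray of $\pm u_a$ | $\pm u_a$ | projection onto $u_a^\perp$ |
| in the open cone over an edge | the edge normal with inner product $1$ on the edge | $0$ |

By the first symmetry, $\mathbb E[b_{p,a}y_0]$ vanishes outside plane $p$. By the second, it is parallel to $u_a$ within that plane. So balance holds.

We stay in $Y(x)$ if we add to each block of $y_0$ a vector in the range of $\Pi_p$ of length less than $\tan(\pi/2q)$. Let $\Delta^o$ denote the two rows of $\Delta$ that belong to plane $o$. Then (6) gives

$$
\kappa(D)\ge\tan\frac{\pi}{2q}\ \inf_\Delta\sum_o\Gamma_o,\qquad \Gamma_o=\mathbb E\|\Pi_o\Delta^ob\|_2. \tag{9}
$$

By compactness it suffices to show that $\Gamma_o=0$ forces $\Delta^o=0$.

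Suppose $\Gamma_o=0$. Call a reference atom *remote* if its line avoids $o$. There are $K-qr\ge s$ remote atoms. If all active atoms are remote, then $x_o=0$, so $\Delta^ob=0$ almost surely. By continuity, $\Delta^ob=0$ for the code $b$ of every combination of at most two remote atoms. We now treat the columns of $\Delta^o$ in three groups.

- The codes of the single atoms on a line of class $a$ span the coordinates $(p,a)$ with $p$ on that line. So $\Delta^oe_{p,a}=0$ whenever $o\notin\ell(p,a)$.
- Let $p\ne o$ and $o\in\ell(p,a)$. Since $q\ge3$, two other lines pass through $p$, and they avoid $o$. Take one atom on each, with coefficients chosen so that $x_p=u_a$. The code is $e_{p,a}$ plus coordinates from the first group. So $\Delta^oe_{p,a}=0$.
- With positive probability, exactly one active atom is not remote, and it lies on $\ell(o,a)$. On this event $\Pi_o\Delta^ob=w_{o,a}\Delta^oe_{o,a}$, because $\Delta$ is tangent. So $\Delta^oe_{o,a}=0$.

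This proves Part 1.

**Part 2.** Let $q=3$. Change the sign of $u_1$, so that $u_0+u_1+u_2=0$. In each block the kernel is spanned by $\mathbf 1=(1,1,1)$, and $b_p=w_p-M_p\mathbf 1$, where $M_p$ is the median of $w_p$. The vector $b_p$ has median zero. Hence

$$
\|b_p+t\mathbf 1\|_1\ge\|b_p\|_1+|t|=\|b_p\|_1+\tfrac13\|t\mathbf 1\|_1 .
$$

Summing over $p$ gives (2) with $\gamma=1/3$.

**Part 3.** In this part, $\lesssim$ hides absolute constants. Theorem 1 gives $\kappa(D^*)>0$. Rotate one reference atom $i$ through an angle $t$ toward another atom of its line. This raises $L$ by at most $(t+O(t^2))\mathbb E|\alpha_i|$. So $\kappa(D^*)\le s/K\lesssim1/r$.

By (9), it now suffices to prove

$$
\|\Delta^o\|_F\lesssim\sqrt r\,\Gamma_o, \tag{10}
$$

because then $\kappa(D)\gtrsim r^{-1/2}$.

Let $Z$ be the event that all active atoms are remote. The expected number of active atoms on a line is of constant order. So $\mathbb P(Z)\gtrsim1$, and any prescribed counts in $\{0,1\}$ on at most three lines have probability $\gtrsim1$. The same holds given $Z$ for lines that avoid $o$. We claim that every $v\in\mathbb R^K$ with $v_o=0$ satisfies

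$$
\|v\|_2\lesssim\Phi:=\sqrt r\;\mathbb E\big[|\langle v,b\rangle|\ \big|\ Z\big]. \tag{11}
$$

In the next three steps, all expectations are conditional on $Z$. Put $\sigma_p=\sum_av_{p,a}$, so that

$$
\langle v,b\rangle=\langle v,w\rangle-\sum_p\sigma_pM_p .
$$

*Step 1: $\|\sigma\|_2\lesssim\Phi$.* Given the counts on all lines, the blocks of $w$ that belong to different lines are independent. Fix two classes. For each line $\ell$ in them, draw a conditionally independent copy of its block, and select between the two copies with a random sign $\epsilon_\ell$. This preserves the law of $\langle v,b\rangle$, which becomes a polynomial of degree two in the signs.

If $\ell$ and $\ell'$ meet at $p$, the coefficient of $\epsilon_\ell\epsilon_{\ell'}$ is $-\sigma_p\partial_p/4$. Here $\partial_p$ is the mixed second difference of $M_p$ over the two pairs of copies. The bilinear part is a signed average of the polynomial over sign reversals of the two classes, so its $L^1$ norm is no larger. Khintchine's inequality in each class, together with Jensen's inequality, gives

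$$
\mathbb E|\langle v,b\rangle|\gtrsim\Big(\sum_p\sigma_p^2\,(\mathbb E|\partial_p|)^2\Big)^{1/2}.
$$

Suppose $\ell$ and $\ell'$ avoid $o$. With probability $\gtrsim1$, each carries one active atom and the third line through $p$ carries none. On this event $\sqrt r\,\partial_p$ is the mixed difference of $\operatorname{med}(g,g',0)$ over independent standard Gaussians. This random variable has a fixed law and is not almost surely zero. So $\mathbb E|\partial_p|\gtrsim r^{-1/2}$. Every $p\ne o$ is covered by one of the three choices of two classes, which proves Step 1.

*Step 2: the small Hadamard coefficients.* The $M_p$ are uncorrelated, and $\mathbb EM_p^2\lesssim1/r$. Step 1 therefore gives $\sqrt r\,\mathbb E|\langle v,w\rangle|\lesssim\Phi$.

Let $\hat v$ be $H^\top v$ restricted to the remote atoms. Then $\mathbb E|\langle v,w\rangle|=\sqrt{2/\pi}\,\mathbb E\|\hat v_S\|_2$. Write $\hat v=\hat v'+\hat v''$, where $\hat v'$ keeps the $r/4$ entries of largest magnitude. Let $\theta$ be the smallest of these magnitudes, and set $X=\sum_{i\in S}\min\{\hat v_i^2,\theta^2\}$. Then

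$$
\mathbb EX\gtrsim\theta^2+\frac{\|\hat v''\|_2^2}r,\qquad \mathbb EX^2\le(\mathbb EX)^2+\theta^2\,\mathbb EX\lesssim(\mathbb EX)^2 .
$$

The second bound uses the negative correlation of the events $\{i\in S\}$. Hölder's inequality gives $\mathbb E\sqrt X\gtrsim\sqrt{\mathbb EX}$. Since $X\le\|\hat v_S\|_2^2$, we conclude that $\|\hat v''\|_2\lesssim\Phi$.

*Step 3: the large coefficients.* Restrict attention to the points outside the three lines through $o$. On these points $\sigma=\sum_i\hat v_i\phi_i$. Each line avoiding $o$ loses two points in this restriction. So the Gram matrix of the restricted $\phi_i$ differs from the identity by at most $2/r$ in each entry.

By Gershgorin's theorem, any $r/4$ of these vectors have smallest singular value at least $1/\sqrt2$. The whole family has operator norm at most $\sqrt3$. Hence

$$
\|\hat v'\|_2/\sqrt2\le\|\sigma\|_2+\sqrt3\,\|\hat v''\|_2\lesssim\Phi .
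$$

Thus the entries $v_{p,a}$ with $o\notin\ell(p,a)$ have norm $\lesssim\Phi$. Each $p\ne o$ has at most one further entry, and it is determined by these entries and $\sigma_p$. This proves (11).

*Conclusion.* Write $\Delta^o=V+W$, where $W$ keeps the three columns of block $o$. On $Z$ we have $\Pi_o\Delta^ob=Vb$. Applying (11) to the rows of $V$ gives $\|V\|_F\lesssim\sqrt r\,\Gamma_o$.

The blocks $b_p$ are uncorrelated, with $\mathbb E\|b_p\|_2^2\lesssim1/r$. So $\mathbb E\|Vb\|_2\lesssim\Gamma_o$, and hence $\mathbb E\|\Pi_oWb\|_2\lesssim\Gamma_o$. The event used for the third group in Part 1 has probability $\gtrsim1$, so $\mathbb E\|\Pi_oWb\|_2\gtrsim r^{-1/2}\|We_{o,a}\|_2$ for each $a$. This proves (10). ∎

### B.4 Proof of Theorem 3

Call $\alpha$ *regular for $D$* if, for every index set $T$,

$$
D^*\alpha\in\operatorname{span}D_T\quad\Longrightarrow\quad D_i^*\in\operatorname{span}D_T\ \text{ for all }i\in\operatorname{supp}\alpha .
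$$

Apply Assumption A to $a=D^{*\top}y$, where $y$ runs through a basis of $(\operatorname{span}D_T)^\perp$. There are finitely many sets $T$, so $\alpha$ is almost surely regular.

**Case (a) and inequality (3).** Let $G$ be the set of regular $\alpha$ with $\gamma_D(D^*\alpha)>1/2$. Take $\alpha\in G$ and $i\in\operatorname{supp}\alpha$. By regularity, $D_i^*$ has a representation supported in the support of the code of $D^*\alpha$. By Lemma 10(a), this representation does not depend on $\alpha$. Call it $c_i$. Lemma 11 gives (3), and (a) follows.

**Case (b).** Let $G$ be the set of regular $\alpha$ with $\gamma_D(D^*\alpha)>1/3$. It has probability one. Fix $i$. By Assumption B there are $\alpha^k\in G$ with $\alpha^k/\alpha_i^k\to e_i$. Margins are unchanged by nonzero scaling. So the codes of $D^*\alpha^k/\alpha^k_i$ are bounded and satisfy (2) with $\gamma=1/3$. Any limit point $c_i$ satisfies $Dc_i=D_i^*$ and has margin at least $1/3$.

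Now take $\alpha\in G$ with $\alpha_i\ne0$, and let $T$ be the support of its code. By regularity, $D_i^*$ has a representation supported in $T$. By Lemma 10(b), that representation is $c_i$. If $D$ were spurious, Lemma 11 would give $\kappa(D)\le0$. ∎

### B.5 Proof of Theorem 4

Fix $m$ and put $k=m(d-1)+1$. We show that almost surely no $D\in\mathbb B_m$ has $k$ irregular samples.

Fix $k$ sample indices, their supports $S_1,\dots,S_k$, and index sets $T_1,\dots,T_k$. Consider all tuples $(D,\alpha^1,\dots,\alpha^k)\in\mathbb B_m\times\prod_l\mathbb R^{S_l}$ such that, for every $l$,

$$
D^*\alpha^l\in\operatorname{span}D_{T_l}\qquad\text{and}\qquad\operatorname{span}D^*_{S_l}\not\subset\operatorname{span}D_{T_l}.
$$

This set is semialgebraic. For fixed $D$, each $\alpha^l$ is confined to a proper subspace of $\mathbb R^{S_l}$. So the set has dimension at most

$$
m(d-1)+\sum_l(|S_l|-1)<\sum_l|S_l| .
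$$

Projection does not increase semialgebraic dimension (Bochnak et al., 1998, Section 2.8). The projection onto the coefficients is therefore Lebesgue null, and it has probability zero. A countable union over all the choices, including $m$, proves the claim.

Now apply Lemma 11 to the empirical law, with $G$ as in case (a) above. Use $\|x\|_D\le\rho(D)\|x\|_2$. ∎

### B.6 Proof of Theorem 5

Write $\hat{\mathbb E}$ for the average over the sample. In this proof, $\lesssim$ and $O(\cdot)$ hide factors $R^k$ with $k$ absolute. We take $k_0$ large compared with all these exponents.

**Step 0: the good event.** Consider two families of functions of $\alpha$:

- $\varphi(\alpha)=\|D^*\alpha\|_D$, with $D\in\mathbb B_m$, $m\le R$ and $\rho(D)\le R$;
- $\varphi(\alpha)=|\langle a,\alpha\rangle|$, with $\|a\|_2\le1$.

Each $\varphi$ is convex and $R$-Lipschitz in every coordinate. Put

$$
\delta_{i,t}\varphi(\alpha)=\mathbf 1(\alpha_i\ne0)\big[\varphi(\alpha+te_i)+\varphi(\alpha-te_i)-2\varphi(\alpha)\big]\ge0 .
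$$

For a convex $R$-Lipschitz function on $\mathbb R$, the second difference with step $t$ has integral at most $2Rt^2$. So Assumption C gives $\mathbb E\,\delta_{i,t}\varphi\le2BRt^2$.

For $\|\alpha\|_\infty\le2$, these functions are bounded by $O(1)$. By Lemma 9 they are $O(1)$-Lipschitz in their at most $R^2$ parameters. Apply Hoeffding's inequality on a parameter net of size $(O(1)/\eta)^{R^2}$. Since $n\ge R^{k_0}\eta^{-3}$, with probability at least $1-e^{-1/\eta}$ we have

$$
\hat{\mathbb E}\,\delta_{i,t}\varphi\lesssim t^2\quad\text{for }t\in\{\eta^{1/2},\eta^{1/4}\},\qquad |\hat{\mathbb E}\varphi-\mathbb E\varphi|\le\eta/4, \tag{12}
$$

for all $\varphi$ and $i$. The rest of the proof is deterministic.

Part 2 follows at once. Theorem 1 gives $L(D')-L(D^*)\ge\|D'-D^*\|_F/R$ on the ball of radius $1/R$. On that ball $\rho(D')\le R$, so $|\tilde L_n-L|\le\eta/8+\eta/4$. This proves (S1). For (S2), take $b^{(l)}=\alpha^{(l)}$.

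For Part 1, let $D$ be stable. For each sample, let $b$ be its vector from (S2), let $f$ be a code of $Db-x$, and put $\xi=\|f\|_1$. Then $\hat{\mathbb E}\xi\le2R\eta$. Since $b$ is a code of $Db$, we have $\big|\|b\|_1-\|x\|_D\big|\le\xi$.

The function $\psi(u\mid v)$ is convex and even in $u$, and $1$-Lipschitz for $\|\cdot\|_1$ in each argument. Coordinate by coordinate, one also checks that

$$
\psi(u\mid v)\le\psi(u\mid h)+\psi(h\mid v),\qquad \psi(h-h'\mid h)+\psi(h-h'\mid h')\le\|h-h'\|_1. \tag{13}
$$

**Step 1: one representation for each atom.** Let $t=\eta^{1/2}$. For a sample with $\alpha_i\ne0$, let $b^\pm$ be codes of $x\pm tD_i^*$. Put

$$
h=\tfrac12(b^+-b^-),\qquad \bar b=\tfrac12(b^++b^-),\qquad \delta_i=\|b^+\|_1+\|b^-\|_1-2\|x\|_D .
$$

Then $Dh=tD_i^*$, and $\|x\|_D\le\|\bar b\|_1\le\|x\|_D+\delta_i/2$. In particular $\psi(h\mid\bar b)\le\delta_i/2$.

Applying (2) to $\bar b+f-b\in\ker D$ gives $\|\bar b-b\|_1\le\delta_i+5\xi$. Therefore

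$$
\psi(h\mid b)\le\varepsilon_i:=2\delta_i+5\xi .
$$

Take a second sample with a nonzero $i$-th coefficient, and mark its quantities with primes. Then $h-h'\in\ker D$. By (4) and (13),

$$
\Big(1+\frac2R\Big)\|h-h'\|_1\le\psi(h-h'\mid b)+\psi(h-h'\mid b')\le\|h-h'\|_1+\varepsilon_i+\varepsilon_i' .
$$

Hence $\|h-h'\|_1\le R(\varepsilon_i+\varepsilon_i')/2$.

We now choose $c_i$ with $Dc_i=D_i^*$ such that

$$
\|c_i\|_1\lesssim1,\qquad \psi(tc_i\mid b)\lesssim\varepsilon_i\quad\text{for every sample with }\alpha_i\ne0. \tag{14}
$$

Let $c$ be a code of $D_i^*$, so that $\|c\|_1\le R$.

- If no such sample has $\varepsilon_i\le t$, take $c_i=c$. Then $\psi(tc_i\mid b)\le tR\le R\varepsilon_i$.
- Otherwise take $c_i=h/t$ from the sample with the smallest $\varepsilon_i$. The bound on $\|h-h'\|_1$ gives the second part of (14). For that sample, (4) gives $\frac12\|h-tc\|_1\le\psi(h-tc\mid b)\le t+tR$, which gives the first part.

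**Step 2: the codes are nearly linear in $\alpha$.** Let $C=(c_1,\dots,c_K)$, so that $DC=D^*$. Put $\tau=t/(K+1)$. The vector $\tau(b-C\alpha)$ is a convex combination of $0$, $b$ and the vectors $\pm tc_i$ with $\alpha_i\ne0$. The function $\psi(\cdot\mid b)$ vanishes at $0$ and at $b$. Applying (4) to $\tau(b-f-C\alpha)\in\ker D$ therefore gives

$$
\frac\tau2\|b-f-C\alpha\|_1\le\tau\xi+\sum_{i:\,\alpha_i\ne0}\psi(tc_i\mid b).
$$

Average this, using (12) and (14). We obtain $\hat{\mathbb E}\|b-C\alpha\|_1\lesssim\eta^{1/2}$, and so

$$
\hat{\mathbb E}\|C\alpha\|_1\le L_n(D)+O(\eta^{1/2}). \tag{15}
$$

**Step 3: test directions.** From now on let $t=\eta^{1/4}$. Take $\Delta=uw^\top$ with $\|u\|_2=1$ and $\|w\|_2\lesssim1$. Its tangent part satisfies

$$
\|\Delta^\perp\|_F^2=\sum_jw_j^2\sin^2\angle(u,D_j).
$$

Let $D^\pm$ be $D\pm t\Delta$ with its columns normalized. Then $\|D^\pm-D\|_F=t\|\Delta^\perp\|_F+O(t^2)\le1/(2R)$. Before normalization, column $j$ has norm $1\pm tw_j\langle u,D_j\rangle+O(t^2)$.

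Suppose that for each sample $(D\pm t\Delta)g^\pm=x+e^\pm$, with $g^\pm=C\alpha+O(t)$. The first-order changes in the column norms cancel between the two signs, so

$$
\|x\|_{D^+}+\|x\|_{D^-}\le\|g^+\|_1+\|g^-\|_1+O\big(t^2+\|e^+\|_2+\|e^-\|_2\big).
$$

We have $|\tilde L_n-L_n|\le2R\eta$ at $D$ and at $D^\pm$. So (S1) and (15) give

$$
\frac{2t}R\|\Delta^\perp\|_F\le\hat{\mathbb E}\big[\|g^+\|_1+\|g^-\|_1-2\|C\alpha\|_1\big]+O\big(t^2+\hat{\mathbb E}\|e^+\|_2+\hat{\mathbb E}\|e^-\|_2\big). \tag{16}
$$

*The matrix $C$ is invertible.* Let $w$ be any unit vector. One of any two orthonormal choices of $u$ gives $\|\Delta^\perp\|_F^2\ge1/2$. Take $g^\pm=C\alpha$, so that $e^\pm=\pm tu\langle C^\top w,\alpha\rangle$. Then (16) gives $1\lesssim t+\|C^\top w\|_2$. As $t$ is small, $\|C^\top w\|_2\gtrsim1$. Thus the $m\times K$ matrix $C$ has rank $m$. It follows that $m=K$ and $\|C^{-1}\|_2\lesssim1$.

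*The atoms are close.* Fix $i$. Take $u=D_i^*$, let $w^\top$ be row $i$ of $C^{-1}$, and put $g^\pm=C(\alpha\mp t\alpha_ie_i)$. Direct calculation gives $e^\pm=-t^2\alpha_iD_i^*$.

Second differences of a convex function increase with the step, and $|\alpha_i|\le1$. So (12), applied to each row of $C$, shows that the first average in (16) is $O(t^2)$. Hence

$$
|(C^{-1})_{ij}|\,\sin\angle(D_i^*,D_j)\lesssim\eta^{1/4}\qquad\text{for all }i,j .
$$

The smallest singular value of $C^{-1}$ is $\lambda=1/\|C\|_2\gtrsim1$. Deleting the entries of magnitude below $\lambda/(2K)$ leaves an invertible matrix. So some permutation $\pi$ has $|(C^{-1})_{i,\pi(i)}|\ge\lambda/(2K)$ for all $i$. Then $\sin\angle(D_i^*,D_{\pi(i)})\lesssim\eta^{1/4}$ for all $i$, which proves Part 1. ∎

### B.7 Proofs of Propositions

**Proof of Proposition 6.** By convexity, $b$ is optimal for the weights $\omega$ if and only if

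$$
\sum_{j\in T}\omega_j\operatorname{sign}(b_j)h_j+\sum_{j\notin T}\omega_j|h_j|\ge0\qquad\text{for all }h\in\ker D.
$$

The minimum of the left side over $\omega$ is $\langle\operatorname{sign}b,h\rangle+\|h_{T^c}\|_1-\gamma\|h\|_1$. By convexity again, this is non-negative on $\ker D$ if and only if (2) holds.

Part 2 follows from $\|b+h\|_1-\|b\|_1\ge\|h\|_1-2\|h_T\|_1$ and $|h_j|\le\nu_j\|h\|_1$. ∎

**Proof of Proposition 7.** Let $x$ be uniform on the four edges of the top face of the cube $[-1,1]^3$. Let $D^*$ have the atoms $(1,1,1)/\sqrt3$, $(-1,-1,1)/\sqrt3$, $e_1$ and $e_2$. On each edge, $x$ is a fixed multiple of one of the first two atoms plus a uniformly distributed multiple of $e_1$ or $e_2$. This defines $\alpha$, and Assumption A holds.

Let $D$ have the atoms $(\pm1,\pm1,1)/\sqrt3$. With the atoms in cyclic order, $\ker D$ is spanned by $(1,-1,1,-1)$. Each signal is a non-negative combination of two adjacent atoms, so (2) holds with $\gamma=1/2$.

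On the edge $x_1=\pm1$ take $y_0=(\pm2,0,1)/\sqrt3$. On the edge $x_2=\pm1$ take $y_0=(0,\pm2,1)/\sqrt3$. The inner products with the inactive atoms are $-1/3$, so $y_0\in Y(x)$. At each vertex, the two adjacent values of $y_0$ sum to a multiple of that vertex, which gives balance.

Suppose $\Delta b\in\operatorname{span}D_T$ almost surely. Then each $\Delta_j$ lies in the planes spanned by both edges at $D_j$, so it is parallel to $D_j$. This gives rigidity, and Lemma 12 applies. ∎

**Proof of Proposition 8.** Index the coordinates of $\mathbb R^K$ by the nonzero vectors of $\mathbb F_2^k$, and identify $\mathbb R^d$ with $\mathbf 1^\perp$. For nonzero $i\in\mathbb F_2^k$, put $A_i=\{p:\langle i,p\rangle=1\}$. Let $D_p$ and $D_i^*$ be the normalized projections of $e_p$ and $\mathbf 1_{A_i}$. Then $D$ is spurious. The incidence matrix of the sets $A_i$ is invertible with constant row sums, so $\ker D^*$ is spanned by $\mathbf 1$.

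Up to a constant factor, the code under $D$ is $\alpha_i\mathbf 1_{A_i}+\alpha_j\mathbf 1_{A_j}$ minus its median. Let $Z$ be its zero set.

*Balance.* Extend $\operatorname{sign}b$ by a constant on $Z$ so that the entries sum to zero. As $K$ is odd, this constant has absolute value less than $1$. A fixed multiple of the resulting vector lies in $Y(x)$, and we take it as $y_0$. The construction is equivariant under $GL_k(\mathbb F_2)$, which is doubly transitive on the points. So $\mathbb E[b_py_0]$ is parallel to $D_p$.

*Rigidity.* View $\Delta$ as a $K\times K$ matrix with columns in $\mathbf 1^\perp$. The condition $\Delta b\in\operatorname{span}D_T$ says that $\Delta b$ is constant on $Z$. Suppose it holds almost surely.

The sets $A_i$ and $A_j$ cut the points into four cells of size $(K+1)/4$, except that $A_i^c\cap A_j^c$ has one point fewer. So for $\alpha_i>\alpha_j>0$ we have

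$$
Z=A_i\setminus A_j,\qquad b\propto\alpha_j\mathbf 1_{A_j}-\alpha_i\mathbf 1_{A_i^c}.
$$

Hence $\Delta\mathbf 1_{A_j}$ and $\Delta\mathbf 1_{A_i^c}$ are both constant on $A_i\setminus A_j$. As $k\ge3$, any two points of $A_i$ lie in such a set for some $j$. Likewise, any two points of $A_j^c$ lie in one for some $i$. Therefore, for every $i$, $\Delta\mathbf 1_{A_i}$ is constant on $A_i^c$ and $\Delta\mathbf 1_{A_i^c}$ is constant on $A_i$.

It follows that $\Delta-\operatorname{diag}(\Delta\mathbf 1)$ annihilates $\mathbf 1$ and has every $\mathbf 1_{A_i}$ as an eigenvector modulo $\mathbf 1$. These are $d+1$ vectors in general position, so the induced map on $\mathbb R^K/\mathbf 1$ is scalar. Thus each $\Delta_p$ is parallel to $D_p$, and a tangent $\Delta$ must vanish. By Lemma 12, the right side of (6) is positive.

*Openness.* Every reference dictionary near $D^*$ has a kernel vector near $\mathbf 1$. It therefore has the form $PD^*\Lambda$, with $P$ near the identity and $\Lambda$ diagonal and near the identity. Take the candidate $PD\Lambda'$, where the diagonal matrix $\Lambda'$ normalizes the columns. Represent each signal by $\Lambda'^{-1}b(\Lambda\alpha)$, where $b(\alpha)$ is the code above.

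There are finitely many sign patterns, so the sets $Y$ remain nonempty. For almost every $\alpha$ the sign pattern is locally constant in $\Lambda$, and each point of the original set $Y$ is a limit of points of the perturbed sets. By Fatou's lemma, the expectation in (6) is lower semicontinuous in $(P,\Lambda,\Delta)$ at the unperturbed dictionary. By compactness in $\Delta$, the right side of (6) stays positive on a neighborhood of $D^*$. The candidate also stays spurious there. ∎
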